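\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sdp}[1]{\ensuremath{\texttt{sdp}_{#1}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Spectral guarantees for rank-one convexification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One small eigenvalue of the Gram matrix can make the perspective relaxation of sparse regression useless. The rank-one hierarchy of Atamt\"urk and G\'omez was designed to overcome this weakness, and we determine how far it does. Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of the Gram matrix and let $h=\min_j(j+\lambda_p/\lambda_j)$. We prove that, for every design, rank-one convexification approximates the convex hull within a factor $O(h)$, and that the cuts needed for this can be found in polynomial time. Level $r$ of the hierarchy has a guarantee that depends only on $r$ and $\lambda_p/\lambda_r$. We also show that the optimal perspective relaxation with one more matrix inequality can be rounded to a model with at most $2hk$ variables that fits at least as well as the best model with $k$ variables. For every prescribed list of small eigenvalues, the order $h$ is best possible for these relaxations. As a consequence, sparse regression with a known Gaussian covariance is solvable in polynomial time from $O(hk\log p)$ samples, even if the covariance is singular.
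\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $X\in\R^{n\times p}$ be a nonzero design matrix, $y\in\R^n$ a response and $k$ a positive integer. The best subset selection problem is
\begin{equation}\label{eq:bss}
\nu(k)=\min\big\{\|y-X\beta\|^2:\ \|\beta\|_0\le k\big\}.
\end{equation}
A ridge penalty is covered by appending rows to $X$. We write $Q=X^\top X$ and denote its eigenvalues by $\lambda_1\le\dots\le\lambda_p$. Problem \eqref{eq:bss} is NP-hard \cite{Nat}. Under standard complexity assumptions it stays hard when $k$ may be exceeded by any constant factor \cite{FKT}. A useful guarantee for a tractable relaxation must therefore depend on the design, and the question is how.

\subsection*{The rank-one hierarchy}
Atamt\"urk and G\'omez \cite{AG} describe the convex hull of a rank-one quadratic with indicator variables, and apply it to the best decomposition of $Q$ into rank-one terms with at most $r$ variables each, plus a convex remainder. The resulting relaxation \sdp{r} can be stated as follows. Let $\F_r$ be the set of triples $(z,\beta,B)$ with $z\in[0,1]^p$, $B\succeq\beta\beta^\top$ and
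\begin{equation}\label{eq:rankone}
(\ell^\top\beta)^2\le z(T)\,\ell^\top B\ell\qquad\text{whenever }\supp\ell\subseteq T,\ |T|\le r.
\end{equation}
Then the value of \sdp{r} is
\begin{gather*}
\nu_r(k)=\inf\Big\{F(\beta,B):\ (z,\beta,B)\in\F_r,\ \textstyle\sum_iz_i\le k\Big\},\\
F(\beta,B)=\|y-X\beta\|^2+\langle Q,B-\beta\beta^\top\rangle .
\end{gather*}
Level $1$ is the optimal perspective relaxation \cite{DCL,FG}. Level $r$ has size $p^{O(r)}$, and $r=\infty$ denotes the full strengthening, in which all sets $T$ are used.

The experiments in \cite{AG} show that levels $r\ge2$ can be strong on designs where level $1$ fails. They also suggest that, when $p>n$ and there is no ridge penalty, nothing is gained until $r$ reaches about $p-n$. To our knowledge, no published result bounds the gap of a level $r\ge2$ on general ill-conditioned designs.

\subsection*{Convex hull results}
The benchmark for any convexification is the convex envelope
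\[
\phi^*(z,\beta)=\inf\big\{\E\,b^\top Qb:\ \E\,b=\beta,\ \Pr(b_i\ne0)\le z_i\ \ \forall i\big\},
\]
where $b$ ranges over random vectors with finitely many values. Up to closure, the epigraph of $\phi^*$ is the convex hull of the mixed-integer epigraph of $\beta^\top Q\beta$. Level $r$ replaces $\phi^*$ by the lower bound
\[
\phi_r(z,\beta)=\inf\{\langle Q,B\rangle:\ (z,\beta,B)\in\F_r\}.
\]
We call the least $\alpha_r$ with $\phi^*\le\alpha_r\phi_r$ the \emph{gap} of level $r$.

In general the hull is described by one semidefinite constraint and a polytope with exponentially many vertices \cite{WAGK}. Tractable descriptions, exact or partial, rely on special structure such as low rank \cite{HG}, a Stieltjes sign pattern \cite{LAGK} or a sparse support graph \cite{CFGHL,FaG}. Regression designs seldom have such structure.

\subsection*{Approximation guarantees}
Most guarantees for general designs depend on a smallest eigenvalue. This is so for greedy selection \cite{Nat} and for the spectral bounds on diagonal relaxations in \cite{Wei}. Axiotis and Sviridenko \cite{AS} match the fit $\nu(k)$, up to an additive tolerance, with $O(\kappa k)$ variables, where $\kappa$ is a restricted condition number. The exponent of $\kappa$ is optimal under a small-set expansion hypothesis \cite{LMW}. These bounds are destroyed by one near-dependency among a few columns.

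Other results treat particular kinds of degeneracy. With a ridge penalty there are bounds in terms of the rank of $X$ \cite{AdAG,YL}. For an exact fit there are ratios roughly linear in the dimension of the null space \cite{AK,BK}. The closest work is that of Kelner, Koehler, Meka and Rohatgi \cite{KKMR23,KKMR24}. They study Gaussian designs whose covariance has condition number $\kappa$ once $d$ eigenvalues are removed at each end. With a known covariance, \cite{KKMR23} gives a sample bound that is exponential in $k$. Without knowledge of the covariance, \cite{KKMR24} achieves $O((k^4\kappa+k^2d)\log p)$.

\subsection*{Contributions}
We show that the strength of rank-one convexification is governed by the \emph{trimmed condition numbers}
\[
h_j=\min_{1\le i\le j}\Big(i+\frac{\lambda_p}{\lambda_i}\Big),\qquad h=h_p .
\]
Each of the smallest eigenvalues may be discarded at an additive price of one. The results are the following.

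\begin{enumerate}
\item \emph{Full strengthening.} For every design, $\alpha_\infty\le144h$, and the cuts needed can be separated in polynomial time (Theorem~\ref{thm:full}). Moreover, multiplying the indicators by $O(h)$ moves every point of the relaxation into the closed convex hull (Theorem~\ref{thm:noloss}).
\item \emph{Fixed levels.} We have $\alpha_j\le16j^3\lambda_p/\lambda_j$ and $\alpha_{2j-1}\le32j^2\lambda_p/\lambda_j$ (Theorem~\ref{thm:level}). For problem \eqref{eq:bss}, thresholding gives $\nu_{2j-1}(k)\ge(1-2h_jk/s)\,\nu(s)$ for every $s$ (Theorem~\ref{thm:threshold}). None of these bounds involves $p$ or deteriorates as $\lambda_1,\dots,\lambda_{j-1}$ tend to zero.
\item \emph{A compact relaxation.} Level $1$ with one additional $p\times p$ matrix inequality has a value $\nu_c(k)$ with
\[
\nu(\lfloor 2hk\rfloor)\le\nu_c(k)\le\nu(k),
\]
and the rounding takes polynomial time (Theorem~\ref{thm:compact}). Thus a small semidefinite program attains the guarantee of the whole hierarchy for \eqref{eq:bss}.
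\item \emph{Lower bounds.} For every list of small eigenvalues, the order $h$ in (1) and (3) is best possible. The thresholding bound is best possible up to constant factors in the sparsity and in the level (Theorem~\ref{thm:lower}).
\item \emph{Inference.} The relaxations attain the prediction rate of best subset selection up to these spectral factors. In the model of \cite{KKMR23}, $O(k(\kappa+d)\log p)$ samples suffice (Corollaries~\ref{cor:fixed} and~\ref{cor:random}).
\end{enumerate}

The relaxations are invariant under rescaling of the columns, so the upper bounds may be used with the most favorable scaling. They are not informative for a fixed design with $p\gg n$ and no ridge penalty, where $h>p-n$.

\begin{example}
The centered dummy variables of a balanced categorical predictor have a Gram matrix proportional to $I-ee^\top/p$. For any $z>0$ and any $\beta$, the matrix $B=\beta\beta^\top+t\,ee^\top$ is feasible at level $1$ if $t$ is large. Hence $\nu_1(k)$ is the ordinary least squares value for every $k$. On the other hand $h=h_2=3$, so level $2$ has a gap bounded independently of $p$.
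\end{example}

The idea that level $r$ of a hierarchy should be controlled by the $r$-th eigenvalue comes from work on the Lasserre hierarchy for graph problems \cite{BRS,GS11}. Like \cite{GS11}, we use column subset selection. Here the relaxation contains no conditional distributions, the variables are unbounded, and the entries of $z$ occupy arbitrarily many scales. Most of the work in \S\ref{sec:convex} goes into avoiding a loss at each scale.

\subsection*{Outline}
In \S\ref{sec:convex} we compare the hierarchy with the convex hull, and in \S\ref{sec:round} we round its solutions. The compact relaxation is analyzed in \S\ref{sec:compact}. The lower bounds are in \S\ref{sec:lower} and the statistical consequences in \S\ref{sec:inference}. We close with open questions in \S\ref{sec:conclusions}.

\subsection*{Notation}
Let $P=\{1,\dots,p\}$, let $e$ be a vector of ones, and let $z(T)=\sum_{i\in T}z_i$. Subscripts $T$ select subvectors, principal submatrices, or columns of $X$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|v\|_Q^2=v^\top Qv$. For a matrix $A$, $\diag(A)$ is its diagonal part and $|A|$ its entrywise absolute value. The projection onto the column span of $X_S$ is $H_S$. Given vectors $v_i$, the projection onto the span of $\{v_i:i\in T\}$ is $\Pi_T$. We set $0/0=0$ and $a/0=\infty$ for $a>0$.

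For $C\succeq0$, let $\tau_d(C)$ be the sum of all but the $d$ largest eigenvalues. If $C$ is the Gram matrix of the $v_i$, the Eckart--Young theorem gives
\begin{equation}\label{eq:EY}
\tau_d(C)=\min_{\dim W\le d}\ \sum_i\dist(v_i,W)^2 .
\end{equation}
Throughout \S\ref{sec:convex}--\S\ref{sec:compact} we fix an integer $d\ge0$, numbers $0<\lambda\le\Lambda$ and a subspace $N$ of dimension at most $d$ such that
\begin{equation}\label{eq:assume}
\lambda\dist(v,N)^2\le v^\top Qv\le\Lambda\|v\|^2\qquad\forall v\in\R^p,
\end{equation}
and we put $\kappa=\Lambda/\lambda$. If $\lambda_j>0$, one may take $d=j-1$, $\lambda=\lambda_j$ and $\Lambda=\lambda_p$.

\section{Convexification}\label{sec:convex}

This section bounds the gaps $\alpha_r$. After some preparation in \S\ref{sec:sampling}, we treat the full strengthening in \S\ref{sec:full} and fixed levels in \S\ref{sec:fixed}.

\subsection{A sampling lemma}\label{sec:sampling}
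Let $(z,\beta,B)\in\F_r$. Since $B\succeq\beta\beta^\top$, there are a unit vector $v_0$ and a matrix $V$ with rows $v_1,\dots,v_p$ such that $\beta=Vv_0$ and $B=VV^\top$. Write $\Pi_Tv_0=V^\top\ell$ with $\supp\ell\subseteq T$. Then $\ell^\top\beta=\ell^\top B\ell=\|\Pi_Tv_0\|^2$, so \eqref{eq:rankone} gives
\begin{equation}\label{eq:proj}
\|\Pi_Tv_0\|^2\le z(T)\qquad\text{for }|T|\le r.
\end{equation}
Next, project each column of $V$ onto $N$, and let $W$ be the row space of the resulting matrix. Then $\dim W\le d$, and summing \eqref{eq:assume} over the columns of $V$ gives
\begin{equation}\label{eq:eta}
\sum_i\eta_i^2\le\frac{\langle Q,B\rangle}{\lambda},\qquad\text{where }\eta_i=\dist(v_i,W).
\end{equation}
Observe that \eqref{eq:eta} uses only $B\succeq0$.

The next lemma interpolates between Maurey's lemma \cite{Pis}, which is the case $d=0$, and the choice of a basis, which is the case $\eta=0$. It is proved by volume sampling, with computations of the kind found in \cite{DR,GS12,RK}.

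\begin{lemma}\label{lem:sample}
Let $v_1,\dots,v_m,u$ be vectors, let $W$ be a subspace of dimension at most $d$, and let $\eta_i\ge\dist(v_i,W)$. For every integer $r>d$ and every $q\in\R^m$ there is a set $T\subseteq\supp q$ with $|T|\le r$ such that
\[
\|u-\Pi_Tu\|^2\le\Big\|u-\sum_iq_iv_i\Big\|^2+\frac{\big(\sum_i|q_i|\eta_i\big)^2}{r-d}.
\]
If $\eta>0$, such a set can be found with polynomially many arithmetic operations.
\end{lemma}

\begin{proof}
Discard the indices with $q_i=0$. There are finitely many sets $T$, so by taking limits we may assume $\eta>0$. Replace $(v_i,\eta_i,q_i)$ by $(c_iv_i,c_i\eta_i,q_i/c_i)$ with $c_i^2=|q_i|/\eta_i$. This leaves the claim unchanged and makes $|q_i|=\eta_i$. Let $C$ be the Gram matrix, with eigenvalues $\mu_1\ge\dots\ge\mu_m$. If $C$ has rank at most $r$, let $T$ index a basis. Otherwise $\tau:=\tau_d(C)/(r-d)$ is positive.

Let $\sigma_r$ denote both the sum of the $r\times r$ principal minors and the $r$-th elementary symmetric polynomial, so that $\sigma_r(C)=\sigma_r(\mu)>0$. Put $x_i=v_i^\top u$. By the matrix determinant lemma,
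\begin{equation}\label{eq:minors}
\sigma_r(C+xx^\top)-\sigma_r(C)=\sum_{|T|=r}\det(C_T)\,\|\Pi_Tu\|^2 .
\end{equation}
Sets with $\det C_T=0$ contribute to neither side, because $x_T$ lies in the range of $C_T$. In an eigenbasis of $C$, where $x$ has coordinates $\tilde x_j$, the left side of \eqref{eq:minors} equals $\sum_j\tilde x_j^2\sigma_{r-1}(\mu_{-j})$. Here $\mu_{-j}$ omits $\mu_j$.

Every set of $r$ indices has at least $r-d$ members larger than $d$. Hence $\sigma_r(\mu_{-j})\le\tau\sigma_{r-1}(\mu_{-j})$, and
\[
\sigma_r(\mu)=\mu_j\sigma_{r-1}(\mu_{-j})+\sigma_r(\mu_{-j})\le(\mu_j+\tau)\,\sigma_{r-1}(\mu_{-j}).
\]
If $T$ is drawn with probability proportional to $\det C_T$, it follows that
\[
\E\|\Pi_Tu\|^2\ge x^\top(C+\tau I)^{-1}x\ge2q^\top x-q^\top(C+\tau I)q .
\]
Equivalently, $\E\|u-\Pi_Tu\|^2\le\|u-\sum_iq_iv_i\|^2+\tau\|q\|^2$. By \eqref{eq:EY}, we have $\tau_d(C)\le\|\eta\|^2=\|q\|^2=\sum_i|q_i|\eta_i$, and the bound follows.

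To find $T$, decide on one index at a time so that the conditional expectation does not increase. This needs sums of principal minors, of $C$ and of $C+xx^\top$, over the sets $T$ with $T'\subseteq T\subseteq T''$. Each sum is a coefficient of the determinant of the $T''$ block after a variable is added to the diagonal entries in $T''\setminus T'$.
\end{proof}

Lemma~\ref{lem:sample} turns the sparse inequalities \eqref{eq:rankone} into inequalities with arbitrary support.

\begin{proposition}\label{prop:dense}
Let $r>d$ and $(z,\beta,B)\in\F_r$. If $z_i\le t$ for all $i\in\supp q$, then
\[
(q^\top\beta)^2\le rt\left(q^\top Bq+\frac{\big(\sum_i|q_i|\eta_i\big)^2}{r-d}\right).
\]
\end{proposition}

\begin{proof}
Let $K$ be the quantity in parentheses. Apply Lemma~\ref{lem:sample} to $u=v_0$ and the coefficients $sq$, for $s\in\R$. Together with \eqref{eq:proj} this gives $1-rt\le1-2s\,q^\top\beta+s^2K$ for all $s$. Hence $(q^\top\beta)^2\le rtK$.
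\end{proof}

\subsection{Full strengthening}\label{sec:full}
We use the following theorem of Guruswami and Sinop \cite{GS12}. Given vectors $v_i$ with Gram matrix $C$ and an integer $r\ge d$, one can find in deterministic polynomial time a set $T$ with $|T|\le r$ and
\[
\sum_i\|v_i-\Pi_Tv_i\|^2\le\frac{r+1}{r+1-d}\,\tau_d(C).
\]
For $r=2d$ the factor is at most $2$, and we call such a set a \emph{seed}.

\begin{theorem}\label{thm:full}
$\alpha_\infty\le96d+144\kappa$. In particular, $\alpha_\infty\le144h$.
\end{theorem}

\begin{proof}
Let $(z,\beta,B)\in\F_\infty$. Put $U_m=\{i:z_i\le2^{-m}\}$, so that $U_0=P$, and choose $M$ with $U_M=\{i:z_i=0\}$. For $0\le m<M$ choose a seed for the vectors indexed by the shell $U_m\setminus U_{m+1}$. Let $\epsilon_i$ be the distance from $v_i$ to the span of the seed of its shell, and let $\epsilon_i=0$ for $i\in U_M$. By \eqref{eq:EY} and \eqref{eq:eta},
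\begin{equation}\label{eq:eps}
\sum_i\epsilon_i^2\le2\sum_i\eta_i^2\le2\langle Q,B\rangle/\lambda .
\end{equation}

\smallskip\noindent\emph{Step 1: a chain of sets.}
We build $T_M\subseteq\dots\subseteq T_0$ with $T_m\subseteq U_m$. Let $T_M=U_M$. To obtain $T_m$, start from the union $T$ of $T_{m+1}$ and the seed of shell $m$. As long as some $i\in U_m$ satisfies
\begin{equation}\label{eq:greedy}
\big(v_i^\top(v_0-\Pi_Tv_0)\big)^2>2z_i\|v_i-\Pi_Tv_i\|^2,
\end{equation}
add it to $T$. Such an addition increases $\|\Pi_Tv_0\|^2$ by more than $2z_i$.

Let $\xi_m=\Pi_{T_m}v_0$, and let $G$ be the set of members of $T_m$ that were added through \eqref{eq:greedy} at any stage. The other members have total weight at most $2d\sum_{l\ge m}2^{-l}=4d\,2^{-m}$. By \eqref{eq:proj},
\[
2z(G)\le\|\xi_m\|^2\le z(T_m)\le z(G)+4d\,2^{-m}.
\]
Therefore $z(G)\le4d\,2^{-m}$ and
\begin{equation}\label{eq:xi}
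\|\xi_m\|^2\le8d\,2^{-m}.
\end{equation}

\smallskip\noindent\emph{Step 2: a random vector.}
Write $\beta-V\xi_m=u^m+x^m$, where $u^m$ is supported on $U_m$ and $x^m$ on its complement. No index of $U_m$ satisfies \eqref{eq:greedy} for $T=T_m$, and $T_m$ contains $U_M$ and the seeds of all shells inside $U_m$. Thus
\begin{equation}\label{eq:um}
(u^m_i)^2\le2z_i\epsilon_i^2\qquad\text{for }i\in U_m.
\end{equation}
Clearly $x^0=0$. Also $\xi_M=0$ by \eqref{eq:proj} and $u^M=0$, so $x^M=\beta$. The vectors
\[
b^m=x^{m+1}-x^m=V(\xi_m-\xi_{m+1})+u^m-u^{m+1},\qquad 0\le m<M,
\]
sum to $\beta$, and $b^m_i=0$ unless $z_i>2^{-m-1}$. Let $b$ equal $2^{m+2}b^m$ with probability $2^{-m-2}$ for each $m$, and zero with the remaining probability. Then $\E\,b=\beta$ and $\Pr(b_i\ne0)\le z_i$. Consequently
\[
\phi^*(z,\beta)\le12\sum_m2^m\Big(\|V(\xi_m-\xi_{m+1})\|_Q^2+\Lambda\|u^m\|^2+\Lambda\|u^{m+1}\|^2\Big).
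\]

\smallskip\noindent\emph{Step 3: summing over the scales.}
The sets $T_m$ are nested, so the vectors $\delta_m=\xi_m-\xi_{m+1}$ are orthogonal and $\|\delta_m\|\le\|\xi_m\|$. By \eqref{eq:xi}, $\sum_m2^m\delta_m\delta_m^\top\preceq8d\,I$. Hence $\sum_m2^m\|V\delta_m\|_Q^2\le8d\langle Q,B\rangle$. By \eqref{eq:um} and \eqref{eq:eps},
\[
\sum_m2^m\|u^m\|^2\le\sum_{i:\,z_i>0}2z_i\epsilon_i^2\sum_{m:\,2^m\le1/z_i}2^m\le4\sum_i\epsilon_i^2\le\frac{8\langle Q,B\rangle}{\lambda}.
\]
The sum with $u^{m+1}$ is at most half as large. Altogether $\phi^*(z,\beta)\le12(8d+12\kappa)\langle Q,B\rangle$.
\end{proof}

\begin{remark}
The proof uses \eqref{eq:rankone} only for the sets $T_m$, of which at most $p$ are distinct and nonempty. They can be computed with polynomially many arithmetic operations from any $z\in[0,1]^p$ and $B\succeq\beta\beta^\top$, since empty shells require no work. Thus the construction is a separation routine. It either finds a violated rank-one inequality or exhibits a mixture that proves $\phi^*(z,\beta)\le144h\langle Q,B\rangle$. \qed
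\end{remark}

\subsection{Fixed levels}\label{sec:fixed}
The sets $T_m$ may be large, so a fixed level needs another argument. We apply Proposition~\ref{prop:dense} to the columns of a Cholesky factor $L$, and this requires a bound on the norm of $|L|$. The proof of the bound follows the idea of Boyd and Doyle \cite{BD}, who compared peak and root-mean-square gains of time-invariant linear systems.

\begin{lemma}\label{lem:abs}
Let $L$ be lower triangular with $\|L\|\le1$. If each block $(L_{il})_{i>m,\,l\le m}$ has rank at most $d$, then $\|\,|L|\,\|\le4d+1$.
\end{lemma}

\begin{proof}
The diagonal contributes at most $1$. It suffices to show $\sum_{l<i}x_i|L_{il}|y_l\le4d$ for unit vectors $x,y$ with positive entries. Partition $[0,2]$ into consecutive intervals $I_1,J_1,\dots,I_p,J_p$, where $I_i$ has length $x_i^2$ and $J_l$ has length $y_l^2$. Let $K(u,v)=L_{il}/(x_iy_l)$ if $u\in I_i$, $v\in J_l$ and $l<i$, and let $K(u,v)=0$ elsewhere. Then
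\begin{equation}\label{eq:anti}
\sum_{l<i}x_i|L_{il}|y_l=\iint_{v<u}|K|=2\int_0^2\!\!\int_0^\infty|K(c+s,c-s)|\,ds\,dc .
\end{equation}
Fix $c$. Put $m=j-1$ if $c\in I_j$, and $m=j$ if $c\in J_j$. For $v<c<u$, the kernel involves only the block $i>m$, $l\le m$. By the singular value decomposition, this block is $\sum_{a\le d}f^a(g^a)^\top$ with $\|f^a\|,\|g^a\|\le1$. So on this region $K(u,v)=\sum_a\tilde f^a(u)\tilde g^a(v)$, where $\tilde f^a=f^a_i/x_i$ on $I_i$, $\tilde g^a=g^a_l/y_l$ on $J_l$, and both vanish elsewhere. These functions have $L^2$ norm at most $1$. By the Cauchy--Schwarz inequality, the inner integral in \eqref{eq:anti} is at most $d$.
\end{proof}

\begin{theorem}\label{thm:level}
For every $r>d$,
\[
\alpha_r\le\kappa r\left(1+\frac{(4d+1)^2}{r-d}\right).
\]
In particular, $\alpha_j\le16j^3\lambda_p/\lambda_j$ and $\alpha_{2j-1}\le32j^2\lambda_p/\lambda_j$.
\end{theorem}

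\begin{proof}
Let $(z,\beta,B)\in\F_r$, and order the variables so that $z_1\ge\dots\ge z_p$. Obtain $A_0$ from $Q$ by replacing each eigenvalue $\mu$ with $\min\{1,\mu/\lambda\}$. For $0<\epsilon<1$ let $A=(1-\epsilon)A_0+\epsilon I$. By \eqref{eq:assume}, at most $d$ eigenvalues of $Q$ are smaller than $\lambda$. Hence $0\prec A\preceq I$, the matrix $I-A$ has rank at most $d$, and $Q/\Lambda\preceq A\preceq Q/\lambda+\epsilon I$.

Let $A=LL^\top$ be the Cholesky factorization. Then $\|L\|\le1$. The block $i>m$, $l\le m$ of $A$ has rank at most $d$, and it equals the same block of $L$ times an invertible matrix. So Lemma~\ref{lem:abs} applies to $L$.

Let $q_i$ and $w_i$ be the $i$-th columns of $L$ and $L^{-\top}$, and let $\gamma_i=q_i^\top\beta$. Since $q_i$ is supported on $\{i,\dots,p\}$, Proposition~\ref{prop:dense} applies to it with $t=z_i$. In particular, $\gamma_i=0$ if $z_i=0$. With $\theta$ uniform on $(0,1]$, define
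\[
b=\sum_{i:\,z_i\ge\theta}\frac{\gamma_i}{z_i}\,w_i .
\]
Then $\E\,b=\sum_i\gamma_iw_i=\beta$. Since $w_i$ is supported on $\{1,\dots,i\}$, the event $b_l\ne0$ implies $\theta\le z_l$. The $w_i$ are orthonormal with respect to $A$, so
\begin{align*}
\phi^*(z,\beta)\le\Lambda\sum_i\frac{\gamma_i^2}{z_i}
&\le\Lambda r\left(\langle A,B\rangle+\frac{\|\,|L|^\top\eta\|^2}{r-d}\right)\\
&\le\kappa r\left(1+\frac{(4d+1)^2}{r-d}\right)\langle Q,B\rangle+\epsilon\Lambda r\tr B .
\end{align*}
The last step uses Lemma~\ref{lem:abs} and \eqref{eq:eta}. Let $\epsilon\to0$. The special cases have $d=j-1$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:level} locates the transition observed in \cite{AG}. Suppose $p>n$ and any $n$ columns of $X$ are independent. Then every nonzero vector in the row space has more than $p-n$ nonzero entries. If $r\le p-n$ and $z>0$, we can therefore satisfy \eqref{eq:rankone} by adding to $\beta\beta^\top$ a large multiple of the projection onto $\ker X$. This gives $\phi_r(z,\beta)=\beta^\top Q\beta$, whereas $\phi^*(z,\beta)\ge\beta^\top Q\beta/z(P)$. Thus $\alpha_r$ is finite if and only if $r\ge p-n+1$. \qed
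\end{remark}

\section{Rounding}\label{sec:round}

We now turn points of the hierarchy into sparse models. In \S\ref{sec:threshold} we allow a small loss in fit, and in \S\ref{sec:noloss} we allow none. Both arguments keep the variables with large $z_i$ and eliminate them from the problem.

For $S\subseteq P$ and $R=P\setminus S$, let $\bar X=(I-H_S)X_R$, $\bar y=(I-H_S)y$ and $\bar Q=\bar X^\top\bar X$. Then $\|\bar y\|^2$ is the least squares error of the model $S$, and
\begin{equation}\label{eq:schur}
v^\top\bar Qv=\min\{u^\top Qu:\ u_R=v\}.
\end{equation}
By \eqref{eq:schur}, $\bar Q$ satisfies \eqref{eq:assume} with the same $d,\lambda,\Lambda$ and the subspace $N_R=\{u_R:u\in N\}$. The restriction $(z_R,\beta_R,B_R)$ of a point of $\F_r$ satisfies the constraints of level $r$ on $R$. So the results of \S\ref{sec:convex} apply to the reduced problem.

\subsection{Thresholding}\label{sec:threshold}
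For $r>d$, put $a_r=r+r\kappa/(r-d)$.

\begin{theorem}\label{thm:threshold}
Let $r>d$, $(z,\beta,B)\in\F_r$, $t>0$ and $S=\{i:z_i>t\}$. Then
\begin{equation}\label{eq:small}
\|\beta_R\|_{\bar Q}^2\le ta_r\langle\bar Q,B_R\rangle\qquad\text{and}\qquad F(\beta,B)\ge(1-ta_r)\|\bar y\|^2 .
\end{equation}
Consequently, for all $j\le p$ and all positive integers $s$,
\[
\nu_{2j-1}(k)\ge\Big(1-\frac{2h_jk}{s}\Big)\nu(s).
\]
\end{theorem}

\begin{proof}
Let $g=\|\beta_R\|_{\bar Q}^2$ and $q=\bar Q\beta_R$. Then $qq^\top\preceq g\bar Q$ and $\|q\|^2\le\Lambda g$. Proposition~\ref{prop:dense} and \eqref{eq:eta}, applied to the reduced problem, give
\[
g^2\le rt\left(g\langle\bar Q,B_R\rangle+\frac{\Lambda g\,\langle\bar Q,B_R\rangle}{\lambda(r-d)}\right).
\]
This is the first inequality. For a random vector $b$ with mean $\beta$ and second moment matrix $B$, we have
\begin{align*}
F(\beta,B)=\E\|y-Xb\|^2&\ge\E\|\bar y-\bar Xb_R\|^2\\
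&\ge\|\bar y\|^2-2\|\bar y\|\sqrt g+\frac{g}{ta_r}\ge(1-ta_r)\|\bar y\|^2 .
\end{align*}
If $z(P)\le k$ and $t=k/s$, then $|S|\le s$, so $\|\bar y\|^2\ge\nu(s)$. Finally, let $i\le j$ attain $h_j$, and take $d=i-1$ and $r=2i-1$. Then $\F_{2j-1}\subseteq\F_r$ and $a_r\le2h_j$.
\end{proof}

\begin{remark}
The Euclidean norm in \eqref{eq:assume} may be replaced here by $\|\cdot\|_M$, where $v^\top Mv$ is a sum of squares of linear forms in at most two variables. The conclusion becomes $\nu_{2r}(k)\ge(1-2a_rk/s)\nu(s)$. Indeed, Lagrange's identity
\[
\min_x\sum_l(c_lx+g_l)^2=\sum_{l<m}(c_lg_m-c_mg_l)^2\Big/\sum_lc_l^2,
\]
applied to the terms that contain $x$, shows that elimination preserves this form. The reduced form is therefore $\|Av\|^2$, where each row of $A$ has at most two nonzero entries. The rows of $A(v_i)_{i\in R}$ satisfy \eqref{eq:eta} with $\langle\bar Q,B_R\rangle$ on the right. At level $2r$, any $r$ of them satisfy \eqref{eq:proj} with the bound $2rt$. Moreover $\bar Q\beta_R=A^\top q$ for some $q$ with $\|q\|^2\le\Lambda g$, so the proof goes through. Taking $M=Q$, $d=0$ and $r=1$ gives $\nu_2(k)\ge(1-4k/s)\nu(s)$ for every diagonally dominant $Q$, whatever its spectrum. \qed
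\end{remark}

\subsection{Interpretation as regularization}\label{sec:noloss}
The gap $\alpha_r$ measures a loss in the value of the quadratic. This loss can be moved entirely to the indicators.

\begin{theorem}\label{thm:noloss}
Let $\alpha$ be the bound on $\alpha_r$ in Theorem~\ref{thm:full} if $r=\infty$, and the bound in Theorem~\ref{thm:level} if $d<r<\infty$. With $m=\lceil2\alpha\rceil$,
\[
\phi^*(\min\{mz,e\},\beta)\le\phi_r(z,\beta)\le\phi^*(z,\beta).
\]
\end{theorem}

\begin{proof}
The second inequality is the validity of the relaxation. For the first, let $(z,\beta,B)\in\F_r$, $\Sigma=B-\beta\beta^\top$ and $S=\{i:z_i>1/(2\alpha)\}$. We have $a_r\le\alpha$ if $r$ is finite, and $a_{2d+1}\le\alpha$ if $r=\infty$. In both cases \eqref{eq:small} gives $\|\beta_R\|^2_{\bar Q}\le\frac12\langle\bar Q,B_R\rangle$. Hence
\[
\langle\bar Q,B_R\rangle\le2\langle\bar Q,\Sigma_R\rangle\le2\langle Q,\Sigma\rangle .
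\]
Let $\epsilon>0$. Theorem~\ref{thm:full} or~\ref{thm:level}, applied to the reduced problem, gives a random vector $x$ with mean $\beta_R$, $\Pr(x_i\ne0)\le z_i$ and $\E\|x\|_{\bar Q}^2\le2\alpha\langle Q,\Sigma\rangle+\epsilon$. The average $\bar x$ of $m$ independent copies satisfies $\Pr(\bar x_i\ne0)\le mz_i$ and $\E\|\bar x-\beta_R\|_{\bar Q}^2\le\langle Q,\Sigma\rangle+\epsilon$.

Let $v\mapsto Ev$ be a linear choice of minimizer in \eqref{eq:schur}, and put $b=\beta+E(\bar x-\beta_R)$. Then $b_R=\bar x$, $\E\,b=\beta$ and $\E\,b^\top Qb\le\langle Q,B\rangle+\epsilon$. Since $mz_i\ge1$ on $S$, the claim follows.
\end{proof}

In \cite{AG} the relaxation is viewed as least squares with the penalty $\rho_r(\beta;k)=\inf_{z(P)\le k}\phi_r(z,\beta)-\beta^\top Q\beta$. Define the ideal penalty $\rho^*$ from $\phi^*$ in the same way. Theorem~\ref{thm:noloss} gives
\[
\rho^*(\beta;mk)\le\rho_r(\beta;k)\le\rho^*(\beta;k).
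\]
So the rank-one penalty lies between the ideal penalties for sparsities $mk$ and $k$.

\section{A compact conic relaxation}\label{sec:compact}

The sets $\F_r$ make no use of the value of $k$. In this section we show that one constraint involving $k$ is enough to reach the order $h$. By the Cauchy--Schwarz inequality, $B=\beta\beta^\top$ satisfies
\begin{equation}\label{eq:lmi}
B\preceq k\diag(B)
\end{equation}
whenever $\|\beta\|_0\le k$. This constraint is not new: it is studied by Cifuentes and Li \cite{CL}, and see \cite{HNTW} for related relaxations. Let \sdp{c} be the problem
\[
\nu_c(k)=\inf\big\{F(\beta,B):\ (z,\beta,B)\in\F_1,\ z(P)\le k,\ \eqref{eq:lmi}\big\}.
\]
It has two semidefinite constraints of order at most $p+1$ and $p$ rotated cone constraints. For rational data one may add a bound on $\tr B$ that is satisfied by an optimal solution of \eqref{eq:bss}. A feasible point of value at most $\nu(k)+\epsilon$ can then be found in time polynomial in the input size and $\log(1/\epsilon)$.

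The next theorem also allows large eigenvalues to be discarded, at the price of one variable each.

\begin{theorem}\label{thm:compact}
Let $\Lambda_0>0$, and suppose that every column of $X$ is within distance $\sqrt{\Lambda_0}$ of one subspace of dimension at most $d'$. From any feasible point of \sdp{c} one can compute, with polynomially many arithmetic operations, a vector $b$ with
\[
\|y-Xb\|^2\le F(\beta,B)\qquad\text{and}\qquad\|b\|_0\le2k\Big(d+1+\frac{\Lambda_0}{\lambda}\Big)+d' .
\]
The hypothesis holds for $d'=0$ and $\Lambda_0=\max_iQ_{ii}$, and for any $d'<p$ and $\Lambda_0\ge\lambda_{p-d'}$. In particular,
\[
\nu(\lfloor2hk\rfloor)\le\nu_c(k)\le\nu(k).
\]
\end{theorem}

\begin{proof}
Let $\Sigma=B-\beta\beta^\top$ and $U=\{i:z_i\le1/2\}$. At most $2k-1$ indices lie outside $U$. For $i\in U$, the inequality $\beta_i^2\le z_iB_{ii}$ gives
\begin{equation}\label{eq:half}
B_{ii}\le2\Sigma_{ii}\qquad\text{and}\qquad\beta_i^2\le2z_i\Sigma_{ii}.
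\end{equation}
Let $K$ consist of the $2kd$ indices in $U$ with the largest $\Sigma_{ii}$, or of all of $U$ if $|U|<2kd$. Put $R=U\setminus K$. We claim that
\begin{equation}\label{eq:trace}
\tr\Sigma_R\le\langle Q,\Sigma\rangle/\lambda .
\end{equation}

To prove the claim we clip the large variances, a device close to the reweighting in \cite{CLMMPS}. We may assume that $R\ne\emptyset$ and $\theta=\max_{i\in R}\Sigma_{ii}>0$. Let $D$ be diagonal, with $D_{ii}^2=\theta/\Sigma_{ii}$ on $K$, $D_{ii}=1$ on $R$, and $D_{ii}=0$ elsewhere. By \eqref{eq:lmi} and \eqref{eq:half},
\[
D\Sigma D\preceq DBD\preceq kD\diag(B)D\preceq2k\theta I .
\]
So the $d$ largest eigenvalues of $D\Sigma D$ sum to at most $2kd\theta$, while its trace is $2kd\theta+\tr\Sigma_R$. Hence $\tr\Sigma_R\le\tau_d(D\Sigma D)$. Since $|D_{ii}|\le1$, \eqref{eq:EY} gives $\tau_d(D\Sigma D)\le\tau_d(\Sigma)$. Finally, \eqref{eq:eta} applied to $\Sigma$ gives $\tau_d(\Sigma)\le\langle Q,\Sigma\rangle/\lambda$. This proves \eqref{eq:trace}.

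From \eqref{eq:half}, \eqref{eq:trace} and the Cauchy--Schwarz inequality, $\|\beta_R\|_1^2\le2k\langle Q,\Sigma\rangle/\lambda$. Let $S=P\setminus R$ and $m=\lceil2k\Lambda_0/\lambda\rceil$. Apply Lemma~\ref{lem:sample} to the columns of $X_R$, with $d'$ in place of $d$, $r=d'+m$, $\eta_i=\sqrt{\Lambda_0}$, $q=\beta_R$ and $u=y-X_S\beta_S$. It returns a set $T$ such that the least squares fit $b$ on $S\cup T$ satisfies
\[
\|y-Xb\|^2\le\|y-X\beta\|^2+\Lambda_0\|\beta_R\|_1^2/m\le F(\beta,B).
\]
The support has size at most $(2k-1)+2kd+d'+m$, as required.

For the two choices of $\Lambda_0$, use the zero subspace and the span of the $d'$ leading left singular vectors of $X$. The last claim is the case $d'=0$, $\Lambda_0=\lambda_p$.
\end{proof}

For columns of unit norm, the rounded model thus has at most $2k\min_j(j+1/\lambda_j)$ variables.

\section{Lower bounds}\label{sec:lower}

In this section we show that the trimmed condition number cannot be replaced by a smaller function of the small eigenvalues. We normalize $\lambda_p=1$. The construction rests on a random matrix.

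\begin{lemma}\label{lem:gauss}
Let $\gamma=2^{-12}$. There is a constant $0<\delta\le1/32$ such that, for every integer $d\ge1/\delta$, some $G\in\R^{4d\times d}$ of rank $d$ has the following properties.
\begin{enumerate}
\item[(i)] $\|G\|^2\le16d$.
\item[(ii)] $\|G^\top\ell\|^2\ge(d/4)\|\ell\|^2$ whenever $\|\ell\|_0\le\delta d$.
\item[(iii)] $\|(e-Gu)_W\|^2\ge2\gamma d$ for all $u\in\R^d$ and all sets $W$ of $2d$ rows.
\end{enumerate}
\end{lemma}

\begin{proof}
Take independent standard Gaussian entries. For an $m\times m'$ Gaussian matrix with $m\ge m'$, the largest singular value exceeds $\sqrt m+\sqrt{m'}+t$ with probability at most $\exp(-t^2/2)$. The smallest is below $\sqrt m-\sqrt{m'}-t$ with at most the same probability \cite[Theorem II.13]{DS}. So (i) fails with probability at most $\exp(-d/2)$. For a fixed support, (ii) fails with probability at most $\exp(-d/32)$. If $\delta$ is small, there are at most $\exp(d/64)$ supports of size $\lfloor\delta d\rfloor$.

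For a fixed $W$, the ratio $\min_u\|(e-Gu)_W\|^2/(2d)$ has the law of $Y/(Y+Y')$, with $Y,Y'$ independent $\chi^2_d$ variables. The Chernoff bound for $\gamma Y'-(1-\gamma)Y$ shows that this ratio is below $\gamma$ with probability at most $(4\gamma(1-\gamma))^{d/2}\le2^{-5d}$. There are at most $2^{4d}$ sets $W$. The total failure probability is at most $\exp(-d/2)+\exp(-d/64)+2^{-d}<1$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $0\le\lambda_1\le\lambda_2\le\cdots$ be a sequence that is eventually equal to $1$, let $1\le r\le\infty$, and let $a$ be a positive even integer with
\[
a\le c\,\min_{j\le r/c}\big(j+1/\lambda_j\big).
\]
Then there is an instance of \eqref{eq:bss} whose Gram matrix has the eigenvalues $\lambda_1,\dots,\lambda_p$, with $\lambda_p=1$, such that
\[
\nu(ak)>0,\qquad\nu_r(k)\le\tfrac12\nu(ak)\qquad\text{and}\qquad\alpha_r\ge ca .
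\]
For $r=\infty$, the second inequality remains true when \eqref{eq:lmi} is added to the relaxation.
\end{theorem}

\begin{proof}
Take $c=\min\{\delta/16,\gamma/2048\}$ and $d=\lceil\min\{r,4a\}/\delta\rceil$. Then $d\le r/c$ and $d\le a/(2c)$. The hypothesis with $j=d$ therefore gives $\lambda_d\le2c/a$.

Take $G$ from Lemma~\ref{lem:gauss}, and form $\tilde G\in\R^{4ad\times d}$ by repeating each row $a$ times. Let $N$ be the range of $\tilde G$. Let $Q$ have the eigenvalues $\lambda_1,\dots,\lambda_d$ on $N$ and the eigenvalue $1$ on $N^\perp$. Any further eigenvalues below $1$ go into a separate diagonal block. We set $z,\beta,B$ to zero on that block, and it plays no further role. Define
\begin{gather*}
X=Q^{1/2},\qquad y=Xe,\qquad k=d,\\
z=\frac{e}{4a},\qquad\beta=e,\qquad\Sigma=\frac{32a}{d}\tilde G\tilde G^\top,\qquad B=\beta\beta^\top+\Sigma .
\end{gather*}

\smallskip\noindent\emph{Feasibility.}
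We have $z(P)=k$. If $|T|\ge4a$, then $z(T)\ge1$ and \eqref{eq:rankone} follows from $B\succeq\beta\beta^\top$. Otherwise $|T|\le\min\{r,4a\}\le\delta d$. Let $\ell$ be supported on $T$, and obtain $\bar\ell\in\R^{4d}$ by summing $\ell$ over the copies of each row. Then $(\ell^\top\beta)^2\le|T|\,\|\bar\ell\|^2$, while $\ell^\top\Sigma\ell\ge8a\|\bar\ell\|^2$ by (ii). So \eqref{eq:rankone} holds.

By (i), $\|\Sigma\|\le512a^2$, and by (ii), $B_{ii}\ge8a$. If $r=\infty$, then $d\ge128a$. In that case $\|B\|\le4ad+512a^2\le8ad\le kB_{ii}$ for all $i$, so \eqref{eq:lmi} holds too.

\smallskip\noindent\emph{Values.}
The range of $\Sigma$ is $N$, so
\[
F(\beta,B)=\langle Q,\Sigma\rangle\le512a^2d\lambda_d\le\gamma ad/2 .
\]
Now let $\|b\|_0\le ad$. For at least $2d$ rows of $G$, the vector $b$ vanishes on at least half of the copies. By (iii),
\begin{equation}\label{eq:far}
\|y-Xb\|^2\ge\dist(e-b,N)^2\ge(a/2)\,2\gamma d=\gamma ad .
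\end{equation}
Hence $\nu(ak)\ge\gamma ad$, which proves the first two claims.

\smallskip\noindent\emph{The gap.}
We have $\phi_r(z,\beta)\le\langle Q,B\rangle\le5ad$. Let $x$ be any random vector admissible for $\phi^*(z,\beta)$, and let $b$ be the average of $a/2$ independent copies. Then $\E\|b\|_0\le ad/2$, so \eqref{eq:far} holds with probability at least $1/2$. On the other hand, $\E\|y-Xb\|^2\le(2/a)\,\E\,x^\top Qx$. Thus $\phi^*(z,\beta)\ge\gamma a^2d/4$, and $\alpha_r\ge\gamma a/20\ge ca$.
\end{proof}

\section{Inference}\label{sec:inference}

We now derive two statistical consequences. Let $p\ge3$ and $y=X\beta^*+w$, where $\|\beta^*\|_0\le k$ and $w\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. By \cite{LM}, $\Pr(\chi^2_m\ge2m+3t)\le\exp(-t)$. Taking $t=2m\log p$ and a union bound shows that, with probability at least $1-2/p$,
\begin{equation}\label{eq:noise}
\|H_Sw\|^2\le8\sigma^2|S|\log p\qquad\forall S\subseteq P.
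\end{equation}

\subsection{Fixed designs}
The first result concerns the solutions of the relaxations themselves, without rounding. These are the estimators used in \cite{AG}. For \sdp{r} let $m$ be as in Theorem~\ref{thm:noloss}, and for \sdp{c} let $m=2h$.

\begin{corollary}\label{cor:fixed}
On the event \eqref{eq:noise}, every feasible point with $F(\beta,B)\le\|w\|^2$, and in particular every optimal point, satisfies
\[
\|X(\beta-\beta^*)\|^2\le32(m+1)\,\sigma^2k\log p .
\]
\end{corollary}

\begin{proof}
Let $\Delta=\|X(\beta-\beta^*)\|^2+\langle Q,B-\beta\beta^\top\rangle$. The hypothesis reads $\Delta\le2w^\top X(\beta-\beta^*)$. Hence, for the response $y'=X\beta^*+2w$, the same point has objective value at most $4\|w\|^2-\Delta$. For $\epsilon>0$, Theorem~\ref{thm:noloss} or~\ref{thm:compact} gives a possibly random vector $b$ with
\[
\E\|b\|_0\le mk\qquad\text{and}\qquad\E\|y'-Xb\|^2\le4\|w\|^2-\Delta+\epsilon .
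\]
By \eqref{eq:noise} with $S=\supp(b-\beta^*)$, every $b$ satisfies $\|y'-Xb\|^2\ge4\|w\|^2-32\sigma^2(\|b\|_0+k)\log p$. Take expectations and let $\epsilon\to0$.
\end{proof}

\subsection{Random designs}
Suppose that the rows of $X$ are independent $\mathcal N(0,\Gamma)$ vectors and that $\Gamma$ is known. We may then use the spectrum of $\Gamma$ instead of that of $X^\top X$, which covers the case $p\gg n$. Let $s$ be the support bound of Theorem~\ref{thm:compact} for the Gram matrix $\Gamma$. For instance, for any $d<p$ with $\lambda_{d+1}(\Gamma)>0$ and $\lambda_{p-d}(\Gamma)>0$, one can take
\[
s=2k\left(d+1+\frac{\lambda_{p-d}(\Gamma)}{\lambda_{d+1}(\Gamma)}\right)+d .
\]
Let $f(b)=\|y-Xb\|^2/n$ and $b^0=0$. Given $b^t$, consider
\[
f_t(b)=f(b^t)+\nabla f(b^t)^\top(b-b^t)+\tfrac{10}{9}\|b-b^t\|_\Gamma^2 .
\]
The gradient lies in the range of $\Gamma$. So, up to a constant, $f_t$ is a least squares objective with Gram matrix $\frac{10}{9}\Gamma$. Solving \sdp{c} to accuracy $\epsilon$ and rounding gives $b^{t+1}$ with $\|b^{t+1}\|_0\le s$ and $f_t(b^{t+1})\le f_t(\beta^*)+\epsilon$.

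\begin{corollary}\label{cor:random}
There is an absolute constant $C$ such that, if $n\ge Cs\log p$, then with probability at least $1-3/p$,
\[
\|b^t-\beta^*\|_\Gamma^2\le2^{1-t}\|\beta^*\|_\Gamma^2+\frac{144\,\sigma^2s\log p}{n}+5\epsilon\qquad\forall t\ge0 .
\]
\end{corollary}

\begin{proof}
Apply the singular value bounds quoted in Lemma~\ref{lem:gauss} to each support of size at most $2s$. With probability at least $1-1/p$,
\[
\tfrac89\|v\|_\Gamma^2\le\|Xv\|^2/n\le\tfrac{10}{9}\|v\|_\Gamma^2\qquad\text{whenever }\|v\|_0\le2s.
\]
Assume this event and \eqref{eq:noise}, and put $D_t=\|X(b^t-\beta^*)\|^2/n$. Since $f_t(b)-f(b)=\frac{10}{9}\|b-b^t\|_\Gamma^2-\|X(b-b^t)\|^2/n$,
\[
f(b^{t+1})\le f_t(b^{t+1})\le f_t(\beta^*)+\epsilon\le f(\beta^*)+D_t/4+\epsilon .
\]
With $S=\supp(b^{t+1}-\beta^*)$, we also have $f(b^{t+1})-f(\beta^*)\ge D_{t+1}/2-2\|H_Sw\|^2/n$. Therefore
\[
D_{t+1}\le D_t/2+64\sigma^2s\log p/n+2\epsilon .
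\]
Iterate, and use $\|b^t-\beta^*\|_\Gamma^2\le\frac98D_t$ and $D_0\le\frac{10}{9}\|\beta^*\|_\Gamma^2$.
\end{proof}

Both the sample size and the error are linear in $k$. Knowledge of $\Gamma$ is likely to be essential for this, since \cite{KKMR24} gives evidence that efficient algorithms need about $k^2$ samples without it.

\section{Conclusions}\label{sec:conclusions}

The worst-case strength of rank-one convexification is given, up to constants, by the trimmed condition number $h$. Level $r$ tolerates $r-1$ arbitrarily small eigenvalues, and for best subset selection one small semidefinite program achieves the guarantee of all levels together. We have not optimized the constants or tested \sdp{c} numerically.

Two questions remain open. First, we do not know whether the powers of $j$ in Theorem~\ref{thm:level} are necessary, or whether $\alpha_{2j-1}=O(h_j)$ as in Theorem~\ref{thm:threshold}. Second, Theorem~\ref{thm:lower} concerns the relaxations studied here. It does not rule out a different polynomial-time method with a sparsity factor $o(h)$.

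\begin{thebibliography}{99}

\bibitem{AK} E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. \emph{Theoret. Comput. Sci.} 209, 1998.

\bibitem{AdAG} A. Askari, A. d'Aspremont and L. El Ghaoui. Approximation bounds for sparse programs. arXiv:2102.06742.

\bibitem{AG} A. Atamt\"urk and A. G\'omez. Rank-one convexification for sparse regression. arXiv:1901.10334.

\bibitem{AS} K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. \emph{J. Mach. Learn. Res.} 22, 2021.

\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.

\bibitem{BK} P. Berman and M. Karpinski. Approximating minimum unsatisfiability of linear equations. \emph{SODA}, 2002.

\bibitem{BD} S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. \emph{Systems Control Lett.} 9, 1987.

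\bibitem{CFGHL} S. Choi, S. Fattahi, A. G\'omez, S. Han and L. Lozano. Convexification of mixed-integer quadratic optimization via decision diagrams. arXiv:2608.22815.

\bibitem{CL} D. Cifuentes and Z. Li. Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215.

\bibitem{CLMMPS} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.

\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.

\bibitem{DR} A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. \emph{FOCS}, 2010.

\bibitem{DCL} H. Dong, K. Chen and J. Linderoth. Regularization vs.\ relaxation: a conic optimization perspective of statistical variable selection. arXiv:1510.06083.

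\bibitem{FaG} S. Fattahi and A. G\'omez. Probabilistically exact convexification of mixed-integer quadratic optimization with indicators. arXiv:2611.15492.

\bibitem{FKT} D. Foster, H. Karloff and J. Thaler. Variable selection is hard. \emph{COLT}, 2015.

\bibitem{FG} A. Frangioni and C. Gentile. Perspective cuts for a class of convex 0--1 mixed integer programs. \emph{Math. Program.} 106, 2006.

\bibitem{GS11} V. Guruswami and A. K. Sinop. Lasserre hierarchy, higher eigenvalues, and approximation schemes for graph partitioning and quadratic integer programming with PSD objectives. \emph{FOCS}, 2011.

\bibitem{GS12} V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. \emph{SODA}, 2012.

\bibitem{HG} S. Han and A. G\'omez. Compact extended formulations for low-rank functions with indicator variables. arXiv:2110.14884.

\bibitem{HNTW} D. Hou, T. P. D. Nguyen, K.-C. Toh and G. Wang. Sparsity-cone SDP relaxations and applications to variable fixing for sparse quadratic programs. arXiv:2606.22894.

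\bibitem{KKMR23} J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Feature adaptation for sparse linear regression. \emph{NeurIPS}, 2023.

\bibitem{KKMR24} J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 2000.

\bibitem{LMW} H. Lin, V. Mirrokni and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.

\bibitem{LAGK} P. Liu, A. Atamt\"urk, A. G\'omez and S. K\"u\c{c}\"ukyavuz. Polyhedral analysis of quadratic optimization problems with Stieltjes matrices and indicators. arXiv:2404.04236.

\bibitem{Nat} B. K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.} 24, 1995.

\bibitem{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

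\bibitem{RK} A. Rodomanov and D. Kropotov. A randomized coordinate descent method with volume sampling. \emph{SIAM J. Optim.} 30, 2020.

\bibitem{Wei} D. Wei. On two relaxations of quadratically-constrained cardinality minimization. arXiv:1210.5225.

\bibitem{WAGK} L. Wei, A. Atamt\"urk, A. G\'omez and S. K\"u\c{c}\"ukyavuz. On the convex hull of convex quadratic optimization problems with indicators. arXiv:2201.00387.

\bibitem{YL} S. Yi and Y. Li. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738.

\end{thebibliography}

\end{document}
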